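# Distributed Clustering via Nearly Lossless Data Partitioning in Low Doubling Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of clusters $k$ exceeds the memory of a machine, a distributed algorithm has to let different machines find different clusters. Known worst-case guarantees in this regime lose at least a constant factor, even in the plane. We show that this loss can be avoided when the data has low intrinsic dimension. For $n$ points of doubling dimension $d$ and polynomial aspect ratio, we split $k$-means and $k$-median into instances of size $(\epsilon^{-1/\epsilon}\log n)^{O(d)}$ that interact only through the total number of centers. The split loses a factor $1+\epsilon$ and uses no extra centers.

For fixed $\epsilon,\delta>0$ and $d=o(\log n/\log\log n)$, this gives a $(1+\epsilon)$-approximation for every $k$ in $O(1)$ MapReduce rounds, with memory $n^\delta$ per machine and $n^{1+o(1)}$ in total. The small instances are solved by exhaustive search. For points in $\mathbb R^{O(\log n)}$, the algorithm is deterministic and its number of rounds is optimal up to a constant factor. Under the randomized Exponential Time Hypothesis, the result cannot be extended to $d=\Theta(\log n)$, even with local running time exponential in the memory.

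## 1. Introduction

The $k$-means and $k$-median problems ask for $k$ centers that minimize the sum of squared distances, or of distances, from the data points to their nearest centers. On a single machine, both admit approximation schemes when the dimension is bounded (Cohen-Addad et al., 2016; Friggstad et al., 2016), even in near-linear time (Cohen-Addad et al., 2021). In high dimension, $k$-means is hard to approximate within some constant (Awasthi et al., 2015).

For data spread over many machines, the standard approach is to compress the input until one machine can hold it (Ene et al., 2011). In bounded doubling dimension this loses only a factor $1+\epsilon$ (Mazzetto et al., 2019). However, the compressed input has at least $k$ points, so the memory $s$ of a machine must exceed $k$.

Bhaskara & Wijewardena (2018) handled $s\ll k$ by sending different regions of space to different machines, using locality sensitive hashing (LSH). They lose polylogarithmic factors in both the cost and the number of centers. Later work obtained a constant factor with $(1+\epsilon)k$ centers (Czumaj et al., 2024), and then with $k$ centers (Cohen-Addad et al., 2026). The state of the art is due to Czumaj et al. (2026), who obtain a $\delta^{-O(1/\delta)}$-approximation for Euclidean inputs in $O(1)$ rounds with $s=n^\delta$. For metrics of constant doubling dimension, Bhore et al. (2026) obtain an $O(\epsilon^{-2})$-approximation with $(1+\epsilon)k$ centers. To our knowledge, ratio $1+\epsilon$ with $s\ll k$ was known only under stability assumptions on the optimal clustering (Cohen-Addad et al., 2022).

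**Motivation for our work.** These results show that partitioning works, but leave open how much accuracy it must sacrifice. A boundary between machines may pass through an optimal cluster. Adding centers along the boundaries repairs this, but it violates the budget, and giving up even one center elsewhere can increase the cost enormously. We therefore ask:

*can small machines cluster their own parts of the data independently, and still be nearly as accurate as a single machine with the same number of centers?*

### 1.1. Our results

We show that they can, if the doubling dimension $d$ of the data is small. Throughout, the aspect ratio is polynomial in $n$, $0<\epsilon\le 1/2$, and
$$K:=(\epsilon^{-1/\epsilon}\log n)^d .$$

**Informal theorem** (See Theorem 2). *After opening some centers in advance and setting aside points of negligible total cost, the data can be split into pieces, each described by $K^{O(1)}$ weighted points. Solving the pieces separately, and dividing the remaining centers among them in the best way, gives a $(1+\epsilon)$-approximation.*

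The size of a piece does not depend on $k$. Both the split and the division of the centers can be computed in few rounds.

**Theorem 1.** *Consider $k$-means or $k$-median on $n$ points of doubling dimension $d$ and aspect ratio $n^{O(1)}$. There is a constant $C$ such that, for every $k$ and every $K^C\le s\le n$, a $(1+\epsilon)$-approximate solution with at most $k$ centers can be computed with memory $s$ per machine and $nK^C$ in total:*

*(a) deterministically in $O(\log_s n)$ rounds, if the points lie in $\mathbb R^D$ with $D=O(\log n)$;*

*(b) with high probability in $O((\log_s n)^2)$ rounds, if the points lie in $\mathbb R^D$ for any $D$, or in a metric given by a distance oracle.*

*Centers range over $\mathbb R^D$ in the Euclidean case, and over the input points in the oracle case. The constants in the round bounds do not depend on $\epsilon$, $d$ or $k$. Local running time may be exponential.*

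For fixed $d$ and $\epsilon$, polylogarithmic memory per machine and $\widetilde O(n/s)$ machines suffice. For fixed $\epsilon$ and $d=o(\log n/\log\log n)$, we have $K=n^{o(1)}$, which gives the bounds in the abstract.

The main idea is to use a rough solution to make the problem local. We open an $\epsilon$ fraction of its centers, called *anchors*. A point can then gain significantly only from centers that are noticeably closer than its nearest anchor. Two points that can gain from the same center have comparable distances to the anchors, and are close to each other at that scale. We therefore hash first by distance to the anchors, and then by position. Points on a boundary are served by the rough solution.

### 1.2. Discussion, extensions and limitations

**Optimality.** The round bound in Theorem 1(a) matches, up to a constant factor, the lower bound of Bhaskara & Wijewardena (2018, Theorem 4), which holds for points on a line. Section 5 shows that memory exponential in the dimension is necessary, conditionally.

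**Beyond LSH.** Bhaskara & Wijewardena (2018) asked for methods that work in metrics without LSH. Theorem 1(b) gives one, with ratio $1+\epsilon$, for low doubling dimension.

**Other local solvers.** The reduction treats the local solver as a black box. An $\alpha$-approximation for weighted instances with some centers already open yields an $\alpha(1+\epsilon)$-approximation overall.

**Relation to earlier techniques.** The exchange argument of Lemma 5 is adapted from Cohen-Addad et al. (2021). They combine it with a dynamic program whose tables are doubly exponential in $d$. Our new step is the partition by anchors, after which the pieces share no boundary information at all. We also use shifting (Hochbaum & Maass, 1985) and snapping to nets (Har-Peled & Mazumdar, 2004). Section 3 builds on known ideas, credited there, and is proved in full to obtain the stated memory bounds.

**Limitations.** The memory is exponential in $1/\epsilon$, so the result is theoretical. For data of high doubling dimension, we do not improve on Czumaj et al. (2026).

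## 2. Notation and Preliminaries

The input is a multiset $U$ of $n$ points whose nonzero distances lie in $[1,\Delta]$, where $\Delta=n^{O(1)}$. Let $z=2$ for $k$-means and $z=1$ for $k$-median. We write
$$\mathrm{cost}(S)=\sum_{p\in U}\mathrm{dist}(p,S)^z,$$
and OPT for its minimum over sets of at most $k$ centers. The closed ball of radius $r$ around $x$ is $B(x,r)$. Ties are broken by index.

If $U$ has at most $k$ distinct points, we output them; the finest net of Lemma 2 finds them. Otherwise two distinct points share a center, so $\mathrm{OPT}\ge 1/4$. We fix an optimal solution $O$, padded to exactly $k$ distinct points. For $a,b\ge0$ we will use
$$(a+b)^z\le(1+\epsilon)a^z+(2/\epsilon)b^z. \tag{1}$$

**Doubling dimension.** Every subset of $U$ can be covered by $2^d$ sets of half its diameter, where $d\ge1$. Hence, for $t\ge r$, a subset of diameter $t$ contains at most $(2t/r)^d$ points at pairwise distances greater than $r$.

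**Parameters.** Let $M=\lceil1/\epsilon\rceil$. A quantity is *small* if it is $K^{O(1)}$. We take $C$ large enough that all small quantities below are at most $s^{1/4}$. A *scale* is a power of two in $[n^{-c},n^c]$, for a sufficiently large constant $c$. There are $O(\log n)$ scales.

**MapReduce model.** In a round, each machine computes locally and then sends and receives at most $s$ words. A word holds a number or a point, and a machine can evaluate distances between the points it holds. We assume exact arithmetic.

Sorting, prefix sums, aggregation by key and lookup by key take $O(\log_s n)$ rounds deterministically (Goodrich, 1999; Goodrich et al., 2011). So does merging summaries of small size up a balanced binary tree, or passing them back down, because a machine can simulate $\Omega(\log s)$ levels of the tree at once. We call these *basic operations*. A small number of them can run in parallel.

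**Constants.** We prove a ratio of $1+O(\epsilon)$. Rescaling $\epsilon$ by a constant changes only $C$.

## 3. Hashing, Nets and a Rough Solution

### 3.1. Cluster preserving hashing

We need a version of the cluster preserving property of Bhaskara & Wijewardena (2018).

**Definition 1** (Hash family). *A hash family at scale $r$ consists of $\chi$ partitions of $U$ into parts of diameter at most $\beta r$. Each point is marked in at least $(1-1/M)\chi$ of the partitions. If $p$ is marked in a partition, its part contains $U\cap B(p,r)$.*

**Lemma 1.** *Hash families at all scales, with $\beta,\chi\le(M\log n)^{O(1)}$, can be computed within the bounds of Theorem 1(a) and 1(b), respectively.*

*Proof.* For (a), let $\chi=DM$. Partition $i$ is the grid of side $3r\chi$, shifted by $3ri(1,\dots,1)$. Mark $p$ if it is farther than $r$ from all grid hyperplanes. Each coordinate of $p$ is within $r$ of at most one multiple of $3r$, so $p$ is unmarked in at most $D$ partitions. We have $\beta=3\chi\sqrt D$.

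For (b), we combine sampling with the exponential shifts of Miller et al. (2013). See Bhore et al. (2026) for related hashing in doubling metrics. Put
$$J=\lfloor4\log_sn\rfloor+1,\qquad E=8rJM,\qquad H=\Theta(E\log n).$$
Start with the single group $U$ and with all points marked. For $J$ levels, process each group $X$ as follows.

1. Sample each point with probability $\min\{1,\sqrt s/|X|\}$. Give each sampled point $w$ an independent exponential shift $\xi_w$ of mean $E$. Draw $\tau$ uniformly from $[2H,3H]$.
2. Assign $p\in X$ to the sampled $w$ that minimizes $\mathrm{dist}(p,w)-\xi_w$. Unmark $p$ if the second smallest value is within $2r$ of the smallest, or if $|\mathrm{dist}(p,w)-\tau|\le r$.
3. For each $w$, its assigned points within distance $\tau$ become a final part. Its other assigned points become a new group.

A point that stays marked is never separated from any point within distance $r$ of it. Final parts have diameter at most $6H$. By memorylessness, the gap between the two smallest values in step 2 stochastically dominates an exponential variable of mean $E$. Thus a point is unmarked with probability at most $J(2r/E+2r/H)\le1/(2M)$.

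With high probability, the following hold for every group: the sample is nonempty and has size $O(\sqrt s)$, all shifts are at most $H$, and every sample-free ball centered in $X$ contains $O(|X|\log n/\sqrt s)$ points of $X$.

Let $p$ belong to the new group of $w$, and let $t=\mathrm{dist}(p,w)>2H$. Every sampled point is at distance at least $t-H>t/2$ from $p$. The members of this group with $t\in(2^i,2^{i+1}]$ can be split into $8^d$ sets of diameter at most $2^{i-1}$, and each of these lies in a sample-free ball. So the new group has
$$O(8^d|X|\log^2n/\sqrt s)\le|X|/s^{1/4}$$
points, and no group survives $J$ levels.

A level requires sorting by group and sending each sample to the machines that hold its group. This takes $O(\log_sn)$ rounds. Finally, run $\chi=\Theta(M\log n)$ independent copies in parallel and apply a Chernoff bound to the marks. □

From now on the algorithm is deterministic and uses $O(1)$ stages of basic operations.

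### 3.2. Nets and nearest neighbors

An *$r$-net* of $X\subseteq U$ is a set $N\subseteq X$ with pairwise distances greater than $r$, such that every point of $X$ is within $2r$ of $N$. The next construction is in the spirit of the geometric ruling sets of Czumaj et al. (2025).

**Lemma 2.** *Given $X\subseteq U$, a scale $r$ and $\Lambda\le(M\log n)^{O(1)}$, we can compute an $r$-net $N$ of $X$ with $O(1)$ basic operations. Every $p\in U$ also learns the set $N\cap B(p,\Lambda r)$, whose size is small.*

**Lemma 3.** *Given a nonempty $A\subseteq U$, every $p\in U$ can find a point $\nu_A(p)\in A$ within distance $(1+\epsilon)\,\mathrm{dist}(p,A)$, with $O(1)$ basic operations.*

*Proof of Lemma 2.* The *color* of $p\in X$ is the first partition at scale $r$ in which it is marked. Group the points by their color and their part in that partition. Two points of equal color within distance $r$ are in the same group.

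Merge each group along a binary tree of depth at most $h=\lceil\log n\rceil$. Each node keeps a maximal subset of its children's points with pairwise distances greater than $r/h$. These sets have size at most $(2\beta h)^d$, and the set at the root is within $r$ of every point of the group.

Let $V$ be the union of the root sets. A set of diameter $r$ meets at most one group per color, so it contains at most $\chi(2h)^d$ points of $V$. By doubling, any set of diameter $r(M\log n)^{O(1)}$ contains a small number of points of $V$.

Round $\Lambda$ up to a power of two. For each part at scale $\Lambda r$, collect the points of $V$ in it. (Above scale $\Delta$, the single part $U$ serves.) Each $p\in U$ looks up a part in which it is marked, and so learns $V\cap B(p,\Lambda r)$.

Join two points of $V$ if they are within distance $r$. Let $N$ be the greedy maximal independent set in the order (color, index). It is an $r$-net of $X$. Whether $v\in N$ depends only on the paths from $v$ that decrease in this order. Such a path has at most $\chi$ monochromatic stretches, each inside one group, so it stays within $\chi(\beta+1)r$ of $v$. Thus $v$ can collect this neighborhood as above and simulate the greedy algorithm. □

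*Proof of Lemma 3.* Compute nets of $A$ at all scales, with $\Lambda=8/\epsilon$, and let $p$ take the closest point it learns. Put $t=\mathrm{dist}(p,A)$. If $t=0$, the finest net contains a copy of $p$. Otherwise take the scale $r\in(\epsilon t/4,\epsilon t/2]$. Its net has a point within $t+2r\le(1+\epsilon)t\le\Lambda r$ of $p$. □

We fix an $r$-net $N_r$ of $U$ at every scale.

### 3.3. A rough solution

**Lemma 4.** *With $O(1)$ basic operations, we can compute $L\subseteq U$ with $|L|\le k$ and $\mathrm{cost}(L)=O(\mathrm{OPT})$. The hidden constant is absolute.*

*Proof.* We pack balls in the manner of Mettu & Plaxton (2003). Let $r_0$ be four times the smallest scale, so that $nr_0\le1/128$. A *site* is a pair $(y,r)$ with $r\ge r_0$ a scale and $y\in N_{r/4}$; it stands for the ball $B(y,r)$. For $t\ge r_0$, any subset of $U$ of diameter at most $t$ lies in a site of radius in $[2t,4t)$.

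*Selecting sites.* Given a price $\lambda$, call $(y,r)$ *heavy* if $r^z|U\cap B(y,r)|\ge\lambda$. A heavy site is *minimal* if there is no heavy $(y',r')$ with $r'<r$ and $\mathrm{dist}(y,y')\le18r$. For each $r$, take a $32r$-net of the minimal sites of radius $r$. Let $A_\lambda$ be the union of these nets. Then:

- (P1) The balls $B(y,9r)$, for $(y,r)\in A_\lambda$, are disjoint.
- (P2) For every heavy $(y,r)$, some $(y',r')\in A_\lambda$ has $r'\le r$ and $\mathrm{dist}(y,y')\le100r$.

For (P1), any two selected sites are farther apart than $18$ times the larger radius. For (P2), move to smaller heavy sites until a minimal one is reached. This covers a distance of at most $36r$, and the net adds at most $64r$.

Try all prices $\lambda=2^ir_0^z$, up to the first that exceeds $n\Delta^z$. At the lowest price every distinct point is selected, so $|A_\lambda|>k$. At the highest, heavy sites have radius greater than $\Delta$, so $|A_\lambda|\le1$ by (P1). Fix $\lambda$ with $|A_\lambda|>k\ge|A_{2\lambda}|$.

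Each site of $A_{2\lambda}$ is heavy for $\lambda$, so we can choose for it a site of $A_\lambda$ as in (P2). Extend the chosen sites to a set $A\subseteq A_\lambda$ of exactly $k$ sites.

*Choosing centers.* For $(y,r)\in A$, let $X=U\cap B(y,3r)$. Take a site of least radius that contains more than half of $X$, and put its center $\mu$ in $L$. For every point $o$,
$$\mathrm{dist}(\mu,o)^z=O\Big(r_0^z+\frac1{|X|}\sum_{p\in X}\mathrm{dist}(p,o)^z\Big). \tag{2}$$
To see this, let $t^z$ be the larger of $r_0^z$ and three times the average in (2). More than half of $X$ lies in $B(o,t)$, and hence in a site of radius less than $8t$. So the site of $\mu$ has radius less than $8t$ and meets $B(o,t)$, which proves (2). Taking $o=y$ gives $\mathrm{dist}(\mu,y)=O(r)$.

By Lemma 2, every point knows the sites $(y,r)$ within distance $100r$ of it. All the counts and choices above are therefore aggregations by key.

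*Cost.* Let $e$ be the number of sites of $A$ for which $B(y,2r)$ contains no center of $O$. The points in each such site contribute at least $\lambda$ to OPT, so $e\lambda\le\mathrm{OPT}$. Among the other $k-e$ sites, at most $e$ have two or more centers of $O$ in $B(y,9r)$, by (P1). Call $o\in O$ *matched* if, for some $(y,r)\in A$, it lies in $B(y,2r)$ and is the only center in $B(y,9r)$. At most $2e$ centers are unmatched.

Let $Q$ be the optimal cluster of $o$, assumed nonempty, and let $q$ be its cost.

If $o$ is matched to $(y,r)$, the points of $X=U\cap B(y,3r)$ are within $5r$ of $o$ and farther than $6r$ from the other centers. Hence $X\subseteq Q$, and by (2), serving $X$ from $\mu$ costs $O(q+|Q|r_0^z)$. The other points of $Q$ are farther than $r$ from $o$, while $\mathrm{dist}(\mu,o)=O(r)$. Serving them costs $O(q)$.

If $o$ is unmatched, put $t^z=\max\{r_0^z,\,2q/|Q|,\,4\lambda/|Q|\}$. At least half of $Q$ lies in $B(o,t)$, and hence in a site of radius in $[4t,8t)$. This site is heavy for $2\lambda$. By (P2) and the choice of $A$, we get $\mathrm{dist}(o,L)=O(t)$. Serving $Q$ costs $O(q+\lambda+|Q|r_0^z)$.

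The total is $O(\mathrm{OPT}+e\lambda+nr_0^z)=O(\mathrm{OPT})$. □

## 4. Approximation Algorithm

We first describe and analyze the partition. Section 4.2 explains how the pieces are solved and combined.

### 4.1. Main algorithm

Fix $L$ from Lemma 4. Put $f(p)=\nu_L(p)$ and $\ell(p)=\mathrm{dist}(p,f(p))$, so that
$$\sum_{p\in U}\ell(p)^z=O(\mathrm{OPT}). \tag{3}$$

**Snapping.** If $\ell(p)=0$, let $\sigma(p)=f(p)$. Otherwise let $t(p)$ be the scale in $(\epsilon^2\ell(p)/4,\ \epsilon^2\ell(p)/2]$, and let $\sigma(p)$ be the point of $N_{t(p)}$ nearest to $p$. Then
$$\mathrm{dist}(p,\sigma(p))\le\epsilon^2\ell(p). \tag{4}$$

**Ordering $L$.** Give each $f\in L$ an *ancestor* at every scale. At the smallest scale it is the copy of $f$ in the net. At scale $2r$ it is the point of $N_{2r}$ nearest to the ancestor at scale $r$. The ancestor at scale $r$ is within $4r$ of $f$, so $f$ can compute all its ancestors from the lists of Lemma 2.

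Sort $L$ lexicographically by ancestors, largest scale first. The centers with a common ancestor at scale $r$ form an *$r$-cell*. An $r$-cell is an interval of this order and has diameter at most $8r$.

Let $\Gamma$ be the least power of two greater than $12/\epsilon$.

---

**Algorithm 1** Partition

**Input:** $U$, the ordered set $L$, and a seed $(i_1,i_2,i_3)\in[M]\times[M]\times[\chi]$.

**Output:** a set $Y\subseteq L$ of opened centers, a set of dropped points, and disjoint pieces.

If $|L|<M$, return $Y=\emptyset$ and the single piece $U$. Otherwise:

1. **Anchors.** Let $Z$ consist of the centers of $L$ in positions congruent to $i_1$ modulo $M$. Write $u(x)=\mathrm{dist}(x,Z)$. For $p\in U$, compute $\tilde u(p)=\mathrm{dist}(p,\nu_Z(p))\in[u(p),2u(p)]$. Points with $u(p)=0$ cost nothing and are ignored below.
2. **Hashing.** The numbers $\Gamma^j$ with $j\equiv i_2\pmod M$ are *boundaries*. They divide $(0,\infty)$ into *bands* $[\rho,R)$ with $R=\Gamma^M\rho$. The hash of $y\in U$ is the band $[\rho,R)$ containing $\tilde u(y)$, together with the part of $y$ in partition $i_3$ at scale $4R$.
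3. **Cuts.** Call $y$ *cut* if it is unmarked in that partition, or if $[\epsilon\tilde u(y)/4,\ 3\tilde u(y)]$ contains a boundary. Let $Y$ consist of $Z$ and the cut centers of $L$.
4. **Pieces.** Call $p$ *near* if $\ell(p)\le\tilde u(p)/8$, and *far* otherwise. Its *representative* $y(p)$ is $f(p)$ if it is near, and $p$ itself if it is far. Drop $p$ if $y(p)$ is cut. Group the remaining points into pieces by the hash of $y(p)$.

---

In step 4 we always have $\mathrm{dist}(p,y(p))\le u(p)/4$. So $u(y(p))>0$, and the hash of $y(p)$ is defined.

For a piece $P$, let $Y_P=\{\nu_Y(\sigma(p)):p\in P\}$, or $Y_P=\emptyset$ if $Y=\emptyset$. Its *local objective* is
$$F_P(T)=\sum_{p\in P}\mathrm{dist}(\sigma(p),\,T\cup Y_P)^z .$$
This is a weighted clustering instance on $\sigma(P)$ in which $Y_P$ is already open. We also put
$$W=\sum_{p\text{ dropped}}(8\ell(p))^z .$$

**Theorem 2.** *For every seed, each piece $P$ has $|\sigma(P)|+|Y_P|\le K^{O(1)}$. Moreover:*

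*(i) For every seed and all sets of centers $T_P$,*
$$\mathrm{cost}\Big(Y\cup\bigcup_PT_P\Big)\le W+(1+\epsilon)\sum_PF_P(T_P)+O(\epsilon)\,\mathrm{OPT}.$$

*(ii) For some seed, there are sets $T_P$ with $|Y|+\sum_P|T_P|\le k$ and*
$$W+\sum_PF_P(T_P)\le(1+O(\epsilon))\,\mathrm{OPT}.$$

The proof uses three lemmas. The first says that committing to $Y$ is cheap. Let $\mathrm{OPT}_Y$ be the least cost of a set of at most $k$ centers that contains $Y$.

**Lemma 5.** *Let $Y\subseteq L$ be a random set with $\Pr[f\in Y]\le\eta$ for every $f\in L$, with arbitrary correlations. Then $\mathbb E[\mathrm{OPT}_Y]\le(1+O(\eta))\,\mathrm{OPT}$.*

The second says that no center is useful to two pieces. Let $B_p$ be the ball of radius $(1-\epsilon)u(p)$ around $p$, in the space of all allowed centers.

**Lemma 6.** *If $p$ and $p'$ lie in different pieces, then $B_p\cap B_{p'}=\emptyset$.*

**Lemma 7.** *For every piece $P$, the number of distinct points in $\sigma(P)$ is small.*

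*Proof of Theorem 2 assuming the lemmas.* The size bound follows from Lemma 7 and $|Y_P|\le|\sigma(P)|$.

For (i), a dropped near point has $f(p)\in Y$, and a dropped far point has $\mathrm{dist}(p,Z)<8\ell(p)$. So the dropped points cost at most $W$. For a point $p$ in a piece $P$, (1) and (4) bound its cost by
$$(1+\epsilon)\,\mathrm{dist}(\sigma(p),T_P\cup Y_P)^z+(2/\epsilon)(\epsilon^2\ell(p))^z.$$
By (3), the last terms sum to $O(\epsilon)\,\mathrm{OPT}$.

For (ii), if $|L|<M$, take $T_U=O$ and apply (1), (3) and (4). Otherwise choose the seed uniformly at random. Each $f\in L$ is an anchor with probability $1/M$.

Now condition on $i_1$, which fixes $\tilde u$ and all representatives. The endpoints of the interval in step 3 have ratio $12/\epsilon<\Gamma$. So the interval contains at most one power of $\Gamma$, which is a boundary with probability $1/M$. Given $i_2$ as well, a point is unmarked with probability at most $1/M$. Each point is therefore cut with probability at most $2/M$.

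It follows that $\Pr[f\in Y]\le3/M$ and, by (3), that $\mathbb E[W]=O(\epsilon)\,\mathrm{OPT}$. By Lemma 5, some seed satisfies
$$\mathrm{OPT}_Y+W\le(1+O(\epsilon))\,\mathrm{OPT}. \tag{5}$$

Fix this seed and a solution $S\supseteq Y$ attaining $\mathrm{OPT}_Y$. Define
$$T_P=(S\setminus Y)\cap\bigcup_{p\in P}B_p .$$
By Lemma 6 these sets are disjoint, so $|Y|+\sum_P|T_P|\le k$.

Let $p\in P$, let $o$ be its nearest center in $S$, and put $a=\mathrm{dist}(p,o)$. If $o\in T_P$, then $\mathrm{dist}(\sigma(p),T_P)\le a+\epsilon^2\ell(p)$. Otherwise $o\in Y$ or $a>(1-\epsilon)u(p)$. Since $Z\subseteq Y$, both possibilities give $\mathrm{dist}(p,Y)\le a/(1-\epsilon)$. Then
$$\mathrm{dist}(\sigma(p),Y_P)\le(1+\epsilon)\Big(\frac a{1-\epsilon}+\epsilon^2\ell(p)\Big).$$
In all cases, $\mathrm{dist}(\sigma(p),T_P\cup Y_P)\le(1+4\epsilon)a+2\epsilon^2\ell(p)$. Summing with (1) and (3) gives
$$\sum_PF_P(T_P)\le(1+O(\epsilon))\,\mathrm{OPT}_Y+O(\epsilon)\,\mathrm{OPT},$$
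and (5) completes the proof. □

*Proof of Lemma 5.* Map each $o\in O$ to its nearest center $\psi(o)\in L$. If $\psi^{-1}(f)$ is nonempty, call its member closest to $f$ the *leader* of $f$. Let $L_0$ be the set of centers of $L$ with no leader, and $O_0$ the set of centers of $O$ that are not leaders. Since $|L|\le k=|O|$, we have $|O_0|\ge|L_0|$.

Give $o\in O$ the weight
$$w(o)=\sum_{p\text{ in the cluster of }o}\big(3\,\mathrm{dist}(p,O)+2\,\mathrm{dist}(p,L)\big)^z .$$
The total weight is $O(\mathrm{OPT})$.

Form $S$ from $O$ as follows. Delete the leader of each $f\in Y\setminus L_0$, delete the $|Y\cap L_0|$ lightest members of $O_0$, and add $Y$. Then $Y\subseteq S$ and $|S|\le k$, for every outcome of $Y$.

Suppose $p$ belongs to the cluster of a deleted center $o$. The set $S$ contains $\psi(o)$ or the leader of $\psi(o)$. Both are within $2\,\mathrm{dist}(o,\psi(o))$ of $o$, and $\mathrm{dist}(o,\psi(o))\le\mathrm{dist}(p,O)+\mathrm{dist}(p,L)$. Hence the cluster of $o$ costs at most $w(o)$ under $S$, and $\mathrm{cost}(S)$ exceeds OPT by at most the deleted weight.

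Each leader is deleted with probability at most $\eta$. If $O_0\ne\emptyset$, the deleted members of $O_0$ carry at most a $|Y\cap L_0|/|O_0|$ fraction of its weight, and this fraction has expectation at most $\eta$. So the expected deleted weight is $O(\eta)\,\mathrm{OPT}$. □

*Proof of Lemma 6.* Let $x\in B_p$ and $y=y(p)$. The function $u$ is 1-Lipschitz and $\mathrm{dist}(p,y)\le u(p)/4$, so $\frac34u(p)\le u(y)\le\frac54u(p)$. It follows that
$$\mathrm{dist}(x,y)\le\tfrac54u(p)\le2\tilde u(y),$$
and that
$$\tfrac14\epsilon\tilde u(y)\le\epsilon u(p)\le u(x)\le u(y)+\mathrm{dist}(x,y)\le3\tilde u(y).$$
Since $y$ is not cut, $u(x)$ and $\tilde u(y)$ lie in the same band $[\rho,R)$.

If also $x\in B_{p'}$, the same holds for $y'=y(p')$. Then $y$ and $y'$ have the same band, and $\mathrm{dist}(y,y')<4R$. As $y$ is marked at scale $4R$, they lie in the same part. So $p$ and $p'$ are in the same piece. □

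*Proof of Lemma 7.* If $\ell(p)>0$, then $\sigma(p)$ is a point of $N_{t(p)}$ within $2\ell(p)\le8t(p)/\epsilon^2$ of $f(p)$. Thus, for a fixed $f\in L$, the points with $f(p)=f$ have $\epsilon^{-O(d)}\log n$ distinct images. This settles the case $|L|<M$.

Otherwise let $[\rho,R)$ be the band of $P$. All representatives of its points lie in one part, of diameter at most $4\beta R$. Note that $R/\rho=\Gamma^M=\epsilon^{-O(1/\epsilon)}$.

For a near point $p$, the center $f=f(p)$ lies in this part and has $u(f)\ge\rho/2$. Its $(\rho/32)$-cell has diameter at most $\rho/4$, so it contains no anchor. The cell is an interval of $L$, so it has fewer than $M$ members. The part meets at most $O(\beta R/\rho)^d$ such cells, because their ancestors are distinct points of $N_{\rho/32}$ within $\rho/8$ of it. Hence the near points of $P$ use a small number of centers $f$, and have a small number of images.

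A far point $p$ lies in the part itself, and satisfies $\rho/8<\ell(p)\le2u(p)<2R$. So $\sigma(p)$ lies within $R$ of the part, in a net of scale greater than $\epsilon^2\rho/32$. Each of the $O(\log n)$ scales contributes at most $O(\beta R/(\epsilon^2\rho))^d$ such points, which is small. □

### 4.2. Distributed implementation

*Proof of Theorem 1.* Compute the hash families, the nets and $L$. Run Algorithm 1 for all $M^2\chi$ seeds in parallel. This requires only sorting and Lemma 3. For every piece, aggregate the multiplicities of the points $\sigma(p)$ and send them, with $Y_P$, to one machine.

*Solving a piece.* Let $m=|\sigma(P)|$. For each $t=0,\dots,m$, the machine finds a set of at most $t$ centers whose local objective is within a factor $(1+\epsilon)^z$ of the best possible. Larger $t$ is unnecessary, since $m$ centers give cost zero. It searches exhaustively over the following candidates, which always include $\sigma(P)$.

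- In $\mathbb R^D$, we may assume that every center is within $\Delta$ of $\sigma(P)$. A center within $\epsilon/2$ of a point of $\sigma(P)$ can be moved onto that point. Any other center can be moved by at most $\epsilon^2/2$ onto a fine grid. The grid is enumerated and need not be stored.
- If centers must be input points, each $q\in\sigma(P)$ supplies the candidates $N_r\cap B(q,8r/\epsilon)$ for all scales $r$. A center at distance $\tau>0$ from $\sigma(P)$ is within $\epsilon\tau$ of a candidate, at the scale $r\in(\epsilon\tau/4,\epsilon\tau/2]$.

In both cases, no distance from a point of $\sigma(P)$ grows by more than a factor $1+\epsilon$. If $|L|<M$, we output the solution for $t=\min\{k,m\}$ and are done.

*Dividing the centers.* Otherwise we must choose one local solution per piece, using at most $k-|Y|$ centers in total. We use the trimming idea for knapsack (Ibarra & Kim, 1975), approximating costs and keeping counts exact.

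Add $\epsilon/n$ to the cost of every local solution. This adds at most $\epsilon\le4\epsilon\,\mathrm{OPT}$ in total, and puts all costs in $[\epsilon/n,n^{O(1)}]$. Place the pieces at the leaves of a binary tree of depth at most $h=\lceil\log n\rceil$. A leaf stores its (count, cost) pairs.

An internal node considers all sums of one pair from each child, and buckets their costs by powers of $1+\epsilon/h$. From each bucket it keeps a pair of least count, with pointers to its two summands. Its list has length $O(\epsilon^{-1}\log^2n)$.

By induction, for every choice of local solutions below a node of height $j$, its list has a pair with no larger count and at most $(1+\epsilon/h)^j$ times the cost. At the root, take the cheapest pair with count at most $k-|Y|$. Follow the pointers down to obtain the sets $T_P$.

*Choosing the seed.* Output $Y\cup\bigcup_PT_P$ for the seed that minimizes $W+\sum_PF_P(T_P)$. This set has at most $k$ centers. By Theorem 2(ii), the minimum is at most $(1+O(\epsilon))\,\mathrm{OPT}$. By Theorem 2(i), the same bound holds for the cost of the output. With an $\alpha$-approximate local solver, the same argument gives $\alpha(1+O(\epsilon))\,\mathrm{OPT}$.

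After Lemma 1, we used $O(1)$ stages of basic operations on $nK^{O(1)}$ words. This gives the stated bounds on rounds and memory. □

## 5. Lower Bound

For fixed $\epsilon$, our algorithm needs memory $2^{O(d\log\log n)}$. A short deduction from known hardness shows that an exponential dependence on the dimension is necessary. The randomized Exponential Time Hypothesis (ETH) states that 3-SAT on $v$ variables has no bounded-error algorithm running in time $2^{o(v)}$.

**Theorem 3.** *Assume randomized ETH. There are constants $\epsilon_0,c_0>0$ such that no algorithm gives a $(1+\epsilon_0)$-approximation for $k$-means in $\mathbb R^D$, for all $D=O(\log n)$ and polynomial aspect ratio, using polynomially many machines and rounds, memory $s=2^{c_0D}\,\mathrm{polylog}(n)$, and local time $2^{s\cdot\mathrm{polylog}(n)}$.*

*Proof.* Awasthi et al. (2015) show that, for some constant $\epsilon_1\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}\le\tau$ from $\mathrm{OPT}>(1+\epsilon_1)\tau$ for Euclidean $k$-means on 0/1 vectors. A formula on $v$ variables thus yields such an instance with $n=v^{O(1)}$ points.

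Apply a Johnson–Lindenstrauss projection to dimension $D=O(\log n)$, scale, and round to integers. This preserves all squared distances within a factor $1\pm\epsilon_1/10$, up to the common scaling. The cost of a cluster $Q$ is $\frac1{2|Q|}\sum_{p,q\in Q}\|p-q\|^2$, so the optimum is preserved to the same accuracy. Hence a $(1+\epsilon_0)$-approximation with $\epsilon_0=\epsilon_1/10$ decides the formula.

Choose $c_0$ so that $2^{c_0D}\le\sqrt v$. Simulating all machines then takes time $2^{\sqrt v\,\mathrm{polylog}(v)}=2^{o(v)}$, a contradiction. □

**Note.** Subsets of $\mathbb R^D$ have doubling dimension $O(D)$, and the algorithm of Theorem 1(a) respects this bound on local time. For fixed small $\epsilon$, the exponent in its memory requirement is therefore optimal up to a factor $O(\log\log n)$, under randomized ETH.
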